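# DUBOVITSKIY AND MILYUTIN'S MULTIPLIER RULE FOR A CLASS OF OPERATOR CONSTRAINTS WITH NON-CLOSED RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rigby's multiplier rule for vector optimization requires the derivative of the equality constraint to have closed range. We extend the rule to derivatives with non-closed range, under two assumptions. The constraint must be *scale-regular*: a geometric form of strong differentiability holds uniformly when the equation is multiplied by large constants. Its derivative must be *centred*, which is automatic when the domain is reflexive. Surjectivity of the derivative implies both assumptions, and Rigby's theorem is a corollary. The equality multiplier is continuous for the quotient norm of the range.

For weakly compact derivatives with non-zero kernel we find the exact substitute for closedness: the rule holds for all scale-regular constraints with a given derivative if and only if its range is an $F_\sigma$ set. We also show that, for a $C^1$ constraint on a separable Banach space which maps closed balls onto closed sets, the rule holds on a dense $G_\delta$ set of points with no condition on the derivative.

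## INTRODUCTION

In the method of Dubovitskiy and Milyutin [1], an equality constraint $H(z)=e$ is replaced by its cone of tangents at the optimal point $x$. One must therefore know that this cone is the kernel of $DH(x)$. Rigby [2, Theorem 1] obtains a multiplier rule in this way when $H$ is strongly Fréchet differentiable and $DH(x)$ has closed range.

Closedness serves two purposes. It makes the equality multiplier continuous, and for this it is needed even in linear problems. It also underlies the iteration of Lyusternik and Graves which produces feasible points. Without it, that iteration has no bound on its corrections, and the residual $H(z)-e$ may not even belong to the range of $DH(x)$.

We construct feasible points differently. At each step we take a whole sequence of approximate solutions and move to an asymptotic centre of it. This halves the distance to the approximate solutions, although $H$ need not be weakly continuous. One consequence is the following. Suppose that $X$ is reflexive, $H$ is $C^1$, and
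$$DH(z)=P(z)\,DH(x)\,R(z),$$
where $P(z)$ and $R(z)$ tend in norm to the identity as $z\to x$. Then Lyusternik's tangent theorem holds at $x$, whatever the range of $DH(x)$.

The general result requires neither reflexivity nor derivatives away from $x$. Section 2 contains the tangent theorem, Section 3 the multiplier rules and their sharpness, and Section 5 the comparison with other work.

## 1. FORMULATION OF THE BASIC PROBLEM

Let $X,Y_3$ be real Banach spaces and $Y_1,Y_2$ real Hausdorff linear topological spaces. The data are mappings $F:X\to Y_1$, $G:X\to Y_2$, $H:X\to Y_3$, a set $Q\subseteq X$, a point $e\in Y_3$, and convex cones $C\subsetneq Y_1$, $S\subsetneq Y_2$ having interior points. Put
$$\Omega=\{z\in Q;\ G(z)\in S,\ H(z)=e\}.$$

**Basic Problem.** Find $x\in\Omega$ for which no $z\in\Omega$ satisfies $F(z)-F(x)\in C\setminus\{0\}$. Such an $x$ is *optimal*.

We use the terminology of [2].

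- $h\in N(x,Q)$ means that $x+tk\in Q$ for all small $t>0$ and all $k$ in a neighbourhood of $h$. Further, $h\in C(x,Q)$ means that $x+th\in Q$ for some arbitrarily small $t>0$.
- $K^+$ consists of the continuous linear functionals which are non-negative on $K$.
- $T$ is *$C$-convex* if $T(ty+(1-t)z)-tT(y)-(1-t)T(z)\in C$ for all $y,z$ and $0<t<1$.
- $T$ is *G-differentiable* at $x$ if $DT(x,h)=\lim_{t\downarrow0}(T(x+th)-T(x))/t$ exists for every $h$. It is *strongly G-differentiable* if $(T(x+tk)-T(x))/t$ has this limit as $t\downarrow0$, $k\to h$. We write $DT(x)=DT(x,\cdot)$.
- A mapping $T$ between Banach spaces is *strongly F-differentiable* at $x$ if there is a bounded linear operator $A=DT(x)$ such that, for each $\sigma>0$, $T-A$ is $\sigma$-Lipschitz near $x$.

## 2. BASIC THEORY

In this section $X,Y$ are Banach spaces with closed unit balls $B_X,B_Y$, and $A:X\to Y$ is a bounded linear operator with graph $L$. For $s\ge1$ we give $X\times Y$ the norm
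$$\|(u,y)\|_s=\|u\|+s\|y\|,$$
and write $d_s$ for the corresponding distance.

**2.1** We first introduce the condition on $A$. For $w\in X$ let
$$|w|_s=d_s((w,0),L)=\inf_{u\in X}\big(\|w-u\|+s\|Au\|\big).$$
These seminorms increase with $s$. They are a form of Peetre's $K$-functional [3].

We call $A$ *centred*, with constant $M\ge1$, if the following holds for all $a,\gamma>0$. Whenever $\|w_k\|\le a$ and
$$\limsup_{j,k\to\infty}|w_j-w_k|_s\le\gamma\quad\text{for every }s\ge1,$$
there is $w\in X$ with $\|w\|\le Ma$ and
$$\limsup_{k\to\infty}|w-w_k|_s\le M\gamma\quad\text{for every }s\ge1.$$

The next fact is known from the theory of semi-embeddings (see [4]).

**Proposition 1**

Let $\Delta$ be the closure of $A(B_X)$. The range $A(X)$ is an $F_\sigma$ set if and only if $\Delta\subseteq A(X)$. In that case $\Delta\subseteq\kappa A(B_X)$ for some $\kappa\ge1$.

*Proof*

If $\Delta\subseteq A(X)$, then $A(X)=\bigcup_n n\Delta$. Conversely, let $A(X)=\bigcup_n\Delta_n$ with $\Delta_n$ closed. By Baire's theorem some $A^{-1}(\Delta_n)$ contains a ball $z+\delta B_X$. Then $Az+\delta\Delta\subseteq\Delta_n$, so $\Delta\subseteq A(X)$.

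In this case $A$ is a bounded surjection onto the Banach space whose unit ball is $\Delta$. The open mapping theorem gives $\kappa$. ∎

**Proposition 2**

The operator $A$ is centred in each of the following cases:

(a) its range is closed;

(b) $X$ is reflexive;

(c) $X,Y$ are dual spaces and $A$ is an adjoint operator;

(d) $A$ is weakly compact and its range is an $F_\sigma$ set.

*Proof*

In case (a), $\operatorname{dist}(u,\ker A)\le c\|Au\|$ for some $c\ge1$. Hence $|w|_s=\operatorname{dist}(w,\ker A)$ for all $s\ge c$. We may take $M=2$ and $w=w_j$ with $j$ large.

In the other cases there are a Hausdorff linear topology $\tau$ on $Y$ in which $B_Y$ is closed, and a $\tau$-compact set $\Delta$, such that
$$A(B_X)\subseteq\Delta\subseteq\kappa A(B_X).$$
For (b) and (c) take $\Delta=A(B_X)$, with the weak and weak* topology respectively. For (d) use the weak topology and Proposition 1.

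Let $(w_k)$ be as in the definition. The sequence $(Aw_k)$ has a $\tau$-cluster point in $a\Delta$, which we write as $Aw$ with $\|w\|\le\kappa a$. Fix $s$. For large $j,k$ we have $|w_j-w_k|_s<2\gamma$, so
$$A(w_j-w_k)\in2\gamma(\Delta+s^{-1}B_Y).$$
The set on the right is $\tau$-closed, so it contains $A(w-w_k)$ for large $k$. Thus $A(w-w_k)=Av+y$ with $\|v\|\le2\kappa\gamma$ and $s\|y\|\le2\gamma$. The choice $u=w-w_k-v$ gives $|w-w_k|_s\le2(\kappa+1)\gamma$. We may take $M=2(\kappa+1)$. ∎

**2.2** We turn to the condition on the nonlinear mapping. After translation, consider $T:X\to Y$ near $0$, with $T(0)=0$. Let $\Gamma$ be its graph and $Z=T^{-1}(\{0\})$.

We call $T$ *scale-regular* at $0$ if it is strongly F-differentiable there, with derivative $A$, and for each $\varepsilon>0$ there is $r>0$ such that
$$d_s(p+l,\Gamma)\le\varepsilon\big(\|l\|_s+s\|y\|\big)\tag{1}$$
for all $s\ge1$, $p=(z,y)\in\Gamma$ and $l\in L$ with $\|p\|_s\le r$, $\|l\|_s\le r$.

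For any one value of $s$, (1) follows from strong F-differentiability: if $l=(u,Au)$, compare $p+l$ with $(z+u,T(z+u))$. The additional requirement is that $r$ be independent of $s$.

To check (1) from derivatives we use a standard maximality argument of Bishop–Phelps and Ekeland type (see [5]).

**Proposition 3**

Let $T$ be continuous and G-differentiable at each point of $rB_X$. Let $0<\varepsilon\le1/2$, $s\ge1$ and $l\in X\times Y$ with $0<\|l\|_s\le r/4$. Suppose that for each $z$ with $\|(z,T(z))\|_s\le r$ there is $v\in X$ such that
$$\|(v,DT(z,v))-l\|_s\le\varepsilon\|l\|_s .$$
Then $d_s(p+l,\Gamma)\le2\varepsilon\|l\|_s$ for every $p\in\Gamma$ with $\|p\|_s\le r/4$.

*Proof*

Order $\Gamma\times[0,1]$ by writing $(q,t)\preceq(q',t')$ when $t\le t'$ and
$$\|q'-q-(t'-t)l\|_s\le2\varepsilon(t'-t)\|l\|_s .$$
Let $W$ be the set of pairs $(q,t)\succeq(p,0)$. These satisfy $\|q\|_s\le3r/4$, so $W$ is closed by continuity of $T$. Along a chain in $W$, $q$ is a Lipschitz function of $t$, and the limit at the supremum of $t$ is an upper bound for the chain. Hence $W$ has a maximal element $(q,t)$, say with $q=(z,T(z))$.

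Suppose that $t<1$, and take $v$ as in the hypothesis. For small $\delta>0$, the pair $\big((z+\delta v,T(z+\delta v)),\,t+\delta\big)$ is strictly greater than $(q,t)$, which is impossible. So $t=1$, and the estimate follows. ∎

**Proposition 4**

Let $T$ be continuous and G-differentiable near $0$. Each of the following conditions implies that $T$ is scale-regular at $0$.

(a) $T$ is strongly F-differentiable at $0$ with derivative $A$, and for each $\varepsilon>0$ there is $r>0$ with this property: whenever $s\ge1$, $\|(z,T(z))\|_s\le r$ and $u\in X$, some $v\in X$ satisfies
$$\|v-u\|+s\|DT(z,v)-Au\|\le\varepsilon(\|u\|+s\|Au\|).$$

(b) The derivatives near $0$ are bounded linear operators of the form
$$DT(z)=P(z)AR(z)+E(z),\qquad A=DT(0),\tag{2}$$
where $P(z),R(z),E(z)$ are bounded linear operators, $\|P(z)-I\|+\|R(z)-I\|\to0$ as $z\to0$, and $\|E(z)\|\le c\|T(z)\|$ for a constant $c$.

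*Proof*

Case (a) follows from Proposition 3 with $l=(u,Au)$.

In case (b), $\|DT(z)-A\|\to0$, so the mean value inequality gives strong F-differentiability. Given $0<\sigma\le1/2$, choose $r$ so that $P(z)$ and $R(z)$ are within $\sigma$ of the identity on $rB_X$. If $\|(z,T(z))\|_s\le r$, then $v=R(z)^{-1}u$ satisfies
$$\|v-u\|\le2\sigma\|u\|,\qquad s\|DT(z)v-Au\|\le\sigma s\|Au\|+2cr\|u\|.$$
Taking $\sigma$ and $r$ small gives (a). ∎

**2.3** Inequality (1) says that displacements along $L$ can be followed approximately within $\Gamma$. We need a converse: chords of $\Gamma$ issuing from an approximate zero lie near $L$. The coefficient $8\varepsilon$ below must not depend on $s$. Doubling $s$ doubles this coefficient at first, and (1) then restores it.

**Proposition 5**

Let $0<\varepsilon\le1/100$. Suppose that (1) holds with this $\varepsilon$ and a given $r$, and that $T-A$ is $\varepsilon$-Lipschitz on $rB_X$. Let $\|z'\|\le r/4$, $q=(z',0)$ and $\eta=\|T(z')\|$. Then, for $s=1,2,4,\dots$,
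$$d_s(p-q,L)\le8\varepsilon\|p-q\|_s+s^3\eta\tag{3}$$
for every $p\in\Gamma$ with $\|p-q\|_s\le r/4$.

*Proof*

For $s=1$ use $\|T(z)-A(z-z')\|\le\varepsilon\|z-z'\|+\eta$.

Assume (3) for $s/2$, and put $\beta=s^3\eta/4$. Since $\|\cdot\|_{s/2}\le\|\cdot\|_s\le2\|\cdot\|_{s/2}$, we have
$$d_s(p-q,L)\le16\varepsilon\|p-q\|_s+\beta\qquad(p\in\Gamma,\ \|p-q\|_s\le r/4).\tag{4}$$

Fix such a point $p=(z,y)$ and let $m=\|p-q\|_s$. If $m\le4\beta$, then (3) holds because $0\in L$. Suppose that $m>4\beta$. By (4) there is $l\in L$ with
$$\|p-q-l\|_s\le17\varepsilon m+\beta\le m/2 .$$
Now $\|l\|_s\le3m/2\le r$, $\|p\|_s\le r/2$ and $s\|y\|\le m$. Applying (1) to $p$ and $-l$, we find $p'\in\Gamma$ with
$$\|p'-(p-l)\|_s\le3\varepsilon m .$$
Consequently $\|p'-q\|_s\le20\varepsilon m+\beta\le m$, so (4) applies to $p'$ as well. As $L$ is a subspace,
$$\begin{aligned}d_s(p-q,L)&\le3\varepsilon m+d_s(p'-q,L)\\&\le3\varepsilon m+16\varepsilon(20\varepsilon m+\beta)+\beta\le8\varepsilon m+4\beta .\end{aligned}$$
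This is (3). ∎

Define
$$\rho(z)=\sup_{s\ge1}d_s((z,0),\Gamma).$$
This function measures the distance from $z$ to points with arbitrarily small residual. It is $1$-Lipschitz, and $\rho(z)\le\operatorname{dist}(z,Z)\le\|z\|$. The following reverse estimate is the main step of the paper.

**Proposition 6**

Let $T$ be scale-regular at $0$, and let $A=DT(0)$ be centred with constant $M$. Then
$$\operatorname{dist}(z,Z)\le4M\rho(z)\quad\text{for all }z\text{ near }0.\tag{5}$$
In particular, $\operatorname{dist}(h,Z)=o(\|h\|)$ as $h\to0$ in $\ker A$.

*Proof*

Take $\varepsilon=1/(100M)$, choose $r$ as in Proposition 5, and put $r_1=r/(20M)$. We claim that if $\|z\|\le r_1$ and $d=\rho(z)>0$, then there is $z^+$ with
$$\|z^+-z\|\le2Md,\qquad\rho(z^+)\le d/2.\tag{6}$$

For each integer $k\ge1$ choose $p_k=(z_k,y_k)\in\Gamma$ with
$$\|z_k-z\|+k\|y_k\|\le2d .$$
Then $y_k\to0$. Since $d\le r_1$, we also have $\|z_k\|<r/4$ and $\|z_j-z_k\|\le4d<r/4$.

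Fix a power of two $s$. For large $j$, Proposition 5 applies with $p=p_j$ and $z'=z_k$. It gives
$$|z_j-z_k|_s\le8\varepsilon(4d+s\|y_j\|)+s^3\|y_k\|+s\|y_j\| .$$
Hence
$$\limsup_{j,k\to\infty}|z_j-z_k|_s\le32\varepsilon d .$$
By monotonicity this holds for every $s\ge1$. Apply the definition of a centred operator to $w_k=z_k-z$. We obtain a point $z^+=z+w$, independent of $s$, such that $\|z^+-z\|\le2Md$ and
$$\limsup_{k\to\infty}|z^+-z_k|_s\le32M\varepsilon d\quad\text{for every }s\ge1.$$

Fix $s$ again. For large $k$ choose $l_k\in L$ with
$$\|(z^+-z_k,0)-l_k\|_s\le33M\varepsilon d .$$
Since $\|z^+-z_k\|\le4Md$, we have $\|l_k\|_s\le5Md\le r$. Also $\|p_k\|_s\le r$ for large $k$. Therefore (1) yields
$$\begin{aligned}d_s((z^+,0),\Gamma)&\le\|(z^+,0)-p_k-l_k\|_s+d_s(p_k+l_k,\Gamma)\\&\le33M\varepsilon d+s\|y_k\|+\varepsilon(5Md+s\|y_k\|).\end{aligned}$$
Let $k\to\infty$ and then take the supremum over $s$. We get $\rho(z^+)\le38M\varepsilon d<d/2$, which proves (6).

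Now start from any $z$ with $\|z\|\le r_1/(5M)$ and iterate (6), stopping if $\rho$ vanishes. The steps have total length at most $4M\rho(z)\le4M\|z\|$. So the iterates stay in $r_1B_X$ and converge to a point $z^*$ with $\|z^*-z\|\le4M\rho(z)$ and $\rho(z^*)=0$. Then $(z^*,0)$ lies in the closure of $\Gamma$, and continuity of $T$ at $z^*$ gives $T(z^*)=0$. This proves (5).

For $h\in\ker A$, apply (1) with $p=0$ and $l=(h,0)$. As $\|l\|_s=\|h\|$ for every $s$, we obtain $\rho(h)=o(\|h\|)$. The last assertion now follows from (5). ∎

When the range is closed, scale-regularity reduces to a familiar condition.

**Proposition 7**

Let $T$ be strongly F-differentiable at $0$ with derivative $A$. The following are equivalent:

(a) the *local error bound* $\operatorname{dist}(z,Z)\le c\|T(z)\|$ holds near $0$ for some $c$;

(b) $T$ is scale-regular at $0$ and $A$ has closed range.

*Proof*

Assume (a). After enlarging $c$, every $z$ near $0$ has a point of $Z$ within distance $c\|T(z)\|$.

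Given $u\in X$, let $z_t$ be such a point for $tu$, where $t>0$ is small, and put $w_t=u-z_t/t$. Then $\|w_t\|\le c\|Au\|+o(1)$. Moreover $Aw_t\to Au$, because $z_t=O(t)$ and $T(z_t)=0$. Thus each $y\in A(X)$ admits $w$ with $\|w\|\le2c\|y\|$ and $\|y-Aw\|\le\|y\|/2$. Iteration gives a preimage of $y$ of norm at most $4c\|y\|$, so the range is closed. From now on write $c$ for $4c$.

Let $p=(z,y)$ and $l=(u,Au)$ be as in (1). Choose $z_0\in Z$ with $\|z-z_0\|\le c\|y\|$. Write $u=h+w$ with $Ah=0$ and $\|w\|\le c\|Au\|$. Choose $z_1\in Z$ within $c\|T(z_0+h)\|$ of $z_0+h$, and set
$$z'=z_1+(z-z_0)+w.$$
All these points have norm $O(r)$, uniformly in $s$. Given $\sigma>0$, we can therefore choose $r$ so that they lie in a ball on which $T-A$ is $\sigma$-Lipschitz. Then
$$\|z'-z-u\|=\|z_1-z_0-h\|\le c\sigma\|h\|\le c\sigma(\|u\|+c\|Au\|).$$
Comparing $z'$ with $z_1$, and $z$ with $z_0$, we also find
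$$\|T(z')-y-Au\|\le c\sigma(2\|y\|+\|Au\|).$$
Hence $d_s(p+l,\Gamma)\le\sigma(c^2+2c)(\|l\|_s+s\|y\|)$, which gives (b).

Assume (b). Choose $c$ so that each $w$ has a point of $\ker A$ within distance $c\|Aw\|$, and fix a small $\varepsilon>0$. Let $z$ be close to $0$, with $d=\operatorname{dist}(z,Z)>0$, and take $z_0\in Z$ with $\|z-z_0\|\le2d$. Since $\|A(z-z_0)\|\le\|T(z)\|+2\varepsilon d$, there is $h\in\ker A$ with
$$\|z-z_0-h\|\le c(\|T(z)\|+2\varepsilon d),\qquad\|h\|\le2(1+c\|A\|)d .$$
By (1), $\rho(z_0+h)\le\varepsilon\|h\|$. Propositions 2(a) and 6 now give
$$d\le c\|T(z)\|+\varepsilon\big(2c+8M(1+c\|A\|)\big)d .$$
For small $\varepsilon$ this yields $d\le2c\|T(z)\|$. ∎

## 3. THE MAIN RESULTS

We return to the Basic Problem. The mapping $H$ is called scale-regular at $x$ if $T(z)=H(x+z)-H(x)$ is scale-regular at $0$.

**Theorem 1**

Assume either

(a) $K\subseteq N(x,Q)$ is a non-empty open convex cone,

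(b) $F,G$ are strongly G-differentiable at $x$, $H$ is scale-regular at $x$, and $DH(x)$ is centred;

or

(a') $K\subseteq C(x,Q)$ is a non-empty open convex cone,

(b') $F,G$ are G-differentiable at $x$, and $H$ is a bounded linear operator.

In both cases assume

(c) $DF(x)$ is continuous and $C$-convex, and $DG(x)$ is continuous and $S$-convex.

If $x$ is optimal, there are $\alpha\in X^*$, $\lambda\in Y_1^*$, $\mu\in Y_2^*$ and a linear functional $\nu$ on $Y_3$ such that

(I) $[\alpha+\lambda\circ DF(x)+\mu\circ DG(x)+\nu\circ DH(x)](h)\le0$ for all $h\in X$;

(II) $(\alpha,\lambda,\mu)\ne0$;

(III) $\alpha\in K^+$, $\lambda\in C^+$, $\mu\in S^+$ and $\mu(G(x))=0$;

(IV) $\nu\circ DH(x)$ is continuous and lies in the weak* closure of $DH(x)^*(Y_3^*)$, which is the norm closure if $X$ is reflexive. If $DH(x)$ has closed range, then $\nu\in Y_3^*$.

Moreover, $\lambda\ne0$ if some $h\in K\cap\ker DH(x)$ satisfies $G(x)+DG(x,h)\in\operatorname{int}S$.

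Since $\nu$ does not appear in (II), the conclusion cannot be met merely by a functional annihilating the range of $DH(x)$.

**Corollary 1** (Rigby [2, Theorem 1])

Replace the assumptions on $H$ in (b) by strong F-differentiability at $x$, and suppose in both cases that $DH(x)$ has closed range. If $x$ is optimal, then (I) and (III) hold with $\nu\in Y_3^*$ and $(\lambda,\mu,\nu)\ne0$.

**Corollary 2**

The assumptions on $H$ in (b) are satisfied when both of the following hold.

(i) Near $x$, $H$ is continuous and has bounded linear G-derivatives
$$DH(z)=P(z)\,DH(x)\,R(z)+O(\|H(z)-H(x)\|),$$
where the bounded operators $P(z),R(z)$ tend to the identity as $z\to x$. Both the limit and the remainder are understood in operator norm.

(ii) $X$ is reflexive; or $DH(x)$ is an adjoint operator between dual spaces; or $DH(x)$ is weakly compact with $F_\sigma$ range.

The next theorem identifies the right condition on the range for weakly compact derivatives. These include all derivatives when $Y_3$ is reflexive.

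**Theorem 2**

Let $A:X\to Y_3$ be a weakly compact operator with $\ker A\ne\{0\}$. The following are equivalent.

(i) The range of $A$ is an $F_\sigma$ set.

(ii) Multipliers satisfying (I)–(IV) exist whenever $x$ is optimal for a Basic Problem in which (a) and (c) hold, $F,G$ are strongly G-differentiable at $x$, and $H$ is scale-regular at $x$ with $DH(x)=A$.

If (i) fails, then (ii) fails even without weak compactness, for a problem with a linear scalar objective and a quadratic $H$. If $Y_3$ is separable, one can instead take $H$ to be $C^1$ near $x$ and to satisfy Corollary 2(i) with zero remainder.

Our last result imposes no condition on the derivative at the optimal point.

**Theorem 3**

Let $X$ be separable, and let $H:X\to Y_3$ be a $C^1$ mapping under which every closed ball has a closed image. Then there is a dense $G_\delta$ set $X_0\subseteq X$, depending only on $H$, with the following property. Suppose that $x\in X_0$ is optimal for a Basic Problem with this $H$, that (a) and (c) hold, and that $F,G$ are strongly G-differentiable at $x$. Then all the conclusions of Theorem 1 hold.

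The assumption on balls is satisfied when $X$ is reflexive and $H$ is sequentially continuous for the weak topologies. Without this assumption the conclusion can fail at every point (Section 5).

## 4. PROOF OF THE MAIN RESULTS

*Proof of Theorem 1*

Put $A=DH(x)$. Under (b), Proposition 6 gives the following property:
$$\text{for each }h\in\ker A\text{ there are }h_t\to h\ (t\downarrow0)\text{ with }H(x+th_t)=e.\tag{7}$$
Under (b') it holds with $h_t=h$. Nothing further about $H$ is used. What remains is a separation argument of the kind employed in [1,2].

We first show that no $h\in K\cap\ker A$ satisfies
$$DF(x,h)\in\operatorname{int}C,\qquad G(x)+DG(x,h)\in\operatorname{int}S.\tag{8}$$
Suppose that $h$ does, and let $z_t=x+th_t$. For all small $t>0$, differentiability gives $F(z_t)-F(x)\in\operatorname{int}C\subseteq C\setminus\{0\}$ and
$$G(z_t)=(1-t)G(x)+t\Big[G(x)+\frac{G(z_t)-G(x)}t\Big]\in S .$$
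By (a) or (a'), $z_t\in Q$ for some such $t$. This contradicts optimality.

It follows that the open convex set $V=K\times\operatorname{int}C\times\operatorname{int}S$ does not meet
$$W=\{(h,\ DF(x,h)-y_1,\ G(x)+DG(x,h)-y_2);\ h\in\ker A,\ y_1\in\bar C,\ y_2\in\bar S\}.$$
The set $W$ is convex by (c). Separate $V$ and $W$ by a non-zero continuous functional $(\alpha,\lambda,\mu)$. Since $V$ is a product of cones, the sign can be chosen so that $\alpha\in K^+$, $\lambda\in C^+$, $\mu\in S^+$ and
$$\alpha(h)+\lambda(DF(x,h))+\mu(G(x)+DG(x,h))\le0\qquad(h\in\ker A).\tag{9}$$
Taking $h=0$ and using $G(x)\in S$, we get $\mu(G(x))=0$. This proves (II) and (III).

The function $\psi=-\alpha-\lambda\circ DF(x)-\mu\circ DG(x)$ is continuous and sublinear. By (9) it is non-negative on $\ker A$. The Hahn–Banach theorem gives a linear $f\le\psi$ vanishing on $\ker A$, and $f$ is continuous because $-\psi(-h)\le f(h)\le\psi(h)$. Define $\nu(Ah)=f(h)$ and extend $\nu$ linearly to $Y_3$. The inequality $f\le\psi$ is (I).

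The annihilator of $\ker A$ is the weak* closure of $A^*(Y_3^*)$. It equals the norm closure when $X$ is reflexive. By the closed range theorem it equals $A^*(Y_3^*)$ when $A(X)$ is closed, and we then choose $\nu\in Y_3^*$. This proves (IV).

Finally, suppose that $\lambda=0$ and that $h$ is as in the last assertion. A non-zero functional which is non-negative on an open cone is positive on it. Since $(\alpha,\mu)\neq0$, the left side of (9) is then positive, a contradiction. ∎

*Proof of the Corollaries*

In Corollary 1, if the range of $DH(x)$ is a proper closed subspace, take a non-zero $\nu\in Y_3^*$ annihilating it and let the other multipliers vanish.

Otherwise $DH(x)$ is onto. The Lyusternik–Graves theorem [5] states that a strongly F-differentiable mapping between Banach spaces with surjective derivative satisfies a local error bound. By Propositions 7 and 2(a), Theorem 1 applies, and it gives $\nu\in Y_3^*$. If $\lambda,\mu,\nu$ all vanished, (I) would force $\alpha=0$, contrary to (II).

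Corollary 2 follows from Propositions 2 and 4(b). ∎

*Proof of Theorem 2*

Proposition 2(d) and Theorem 1 show that (i) implies (ii).

Suppose that (i) fails. By Proposition 1 there is a point $b\in\overline{A(B_X)}\setminus A(X)$. Choose $h_0\in\ker A$ and $\varphi\in X^*$ with $\|\varphi\|=1$ and $\varphi(h_0)\ne0$. Take
$$Q=K=X,\quad Y_1=Y_2=\mathbb R,\quad C=S=[0,\infty),\quad G\equiv1,\tag{10}$$
together with $x=0$, $e=0$, $F=\varphi$ and
$$H(z)=Az-\varphi(z)^2b .$$
Since $b\notin A(X)$, every feasible point satisfies $\varphi(z)=0$. Thus $0$ is optimal. Condition (III) forces $\alpha=0$ and $\mu=0$. Condition (I), applied to $\pm h_0$, then gives $\lambda=0$. So (II) cannot hold.

To see that $H$ is scale-regular, let $\|z\|\le r\le1/4$, $s\ge1$ and $u\in X$. Choose $w\in B_X$ with $s\|Aw-b\|\le1$. The equation
$$v-2\varphi(z)\varphi(v)w=u$$
has a solution with $\|v\|\le2\|u\|$, because the operator on the left is within $1/2$ of the identity. Then $DH(z)v-Au=2\varphi(z)\varphi(v)(Aw-b)$, and so
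$$\|v-u\|+s\|DH(z)v-Au\|\le8r\|u\|.$$
Proposition 4(a) applies.

Now let $Y_3$ be separable. Take a bounded linear injection $J:Y_3\to\ell^2$ and put $q(y)=\|Jy\|^2$. Choose $w_k\in B_X$ with $\|Aw_k-b\|\le4^{-k}$ for $k\ge0$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Define $w(t)=w_0$ for $t\ge1$, and
$$w(t)=w_{k+1}+\chi(2^{k+1}t-1)(w_k-w_{k+1})\qquad(2^{-k-1}\le t\le2^{-k}).$$
Let $g(t)=Aw(t)$ for $t>0$ and $g(t)=b$ for $t\le0$. As $t\downarrow0$ we have $g(t)-b=O(t^2)$ and $g'(t)=O(t)$, so $g$ is $C^1$.

By the implicit function theorem, the equation
$$y+\varphi(z)^2g(q(y))=Az$$
defines a $C^1$ mapping $y=H(z)$ near $0$, with $H(0)=0$ and $DH(0)=A$. Put $H=b$ outside that neighbourhood. Again $H(z)=0$ implies $\varphi(z)=0$, so the rule fails as before. Differentiation gives
$$\big[I+\varphi(z)^2D(g\circ q)(y)\big]DH(z)v=Av-2\varphi(z)\varphi(v)g(q(y)).$$
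The right side equals $AR(z)v$, where $R(z)v=v-2\varphi(z)\varphi(v)w(q(y))$ if $y\ne0$, and $R(z)=I$ if $y=0$. Let $P(z)$ be the inverse of the operator in brackets. Then $DH(z)=P(z)AR(z)$, and $P(z),R(z)$ tend in norm to the identity as $z\to0$. ∎

*Proof of Theorem 3*

For $h,z\in X$ set
$$g_h(z)=\sup_{s\ge1}\ \inf_{v\in X}\big(\|v-h\|+s\|DH(z)v\|\big).$$
The infimum is at most $\|h\|$, so it may be restricted to $\|v\|\le2\|h\|$. For fixed $s$ it is therefore continuous in $z$. Hence $g_h$ is bounded and lower semicontinuous, and by Baire's theorem its points of continuity form a dense $G_\delta$ set.

Let $X_0$ be the intersection of these sets over a countable dense family of vectors $h$. Since $|g_h-g_{h'}|\le\|h-h'\|$, every $g_h$ is continuous at every point of $X_0$.

Let $x\in X_0$, $e=H(x)$, $0\ne h\in\ker DH(x)$ and $0<\varepsilon\le1/2$. As $g_h(x)=0$, there is $r>0$ such that $g_h(z)<\varepsilon\|h\|$ whenever $\|z-x\|\le r$. For $0<t\|h\|\le r/4$ and every $s\geq1$, Proposition 3 then applies to $T=H(x+\cdot)-e$, with $p=0$ and $l=(th,0)$. Taking $s=k=1,2,\dots$, we obtain points $z_k$ with
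$$\|z_k-x-th\|+k\|H(z_k)-e\|\le3\varepsilon t\|h\| .$$
The closed ball with centre $x+th$ and radius $3\varepsilon t\|h\|$ has a closed image, which must therefore contain $e$. Since $\varepsilon$ is arbitrary, (7) holds. The proof of Theorem 1 now applies. ∎

## 5. CONCLUDING REMARKS

**The form of the results.** The continuity asserted in (IV) cannot be strengthened. If $A$ has non-closed range, the closed range theorem provides $\varphi\in X^*\setminus A^*(Y_3^*)$ vanishing on $\ker A$. Take the data (10) with $H=A$, $e=0$ and $F=\varphi$. Then $0$ is optimal, and (I)–(III) force $\nu\circ A=-\lambda\varphi$ with $\lambda\ne0$. So $\nu\notin Y_3^*$. This obstruction is well known; see Tan [6, Theorem 3.3].

The $F_\sigma$ condition distinguishes between standard spaces of controls. Consider the operator $A(t,\xi)=\int_0^{\,\cdot}\xi$ with values in $L^2(0,1)$. On $\mathbb R\times L^\infty(0,1)$ its range is $\sigma$-compact, so the rule holds for every scale-regular constraint with this derivative. On $\mathbb R\times C[0,1]$ the closure of $A(B_X)$ contains functions which are not $C^1$, and Theorem 2 supplies a counterexample.

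The assumption on balls in Theorem 3 cannot be omitted. We adapt Dieudonné's differential equation without solutions [7]. Define $H:\mathbb R\times c_0\to\ell^2$ by
$$H(t,\xi)_n=2^{-n}\big(\Phi_n(\xi_n)-t\big),\qquad\Phi_n(a)=\int_0^a\frac{d\tau}{\sqrt{|\tau|}+1/n}.$$
The $n$-th coordinate is $C^1$ with derivative bounded by $2^{-n}(n+1)$, so $H$ is $C^1$. It is injective, since $\Phi_n(\xi_n)\to0$ and each $\Phi_n$ is strictly increasing. Yet $\ker DH(t,\xi)$ contains $\big(1,(\sqrt{|\xi_n|}+1/n)_n\big)$. With the data (10) and $F(t,\xi)=t$, each point $x$ is optimal for $e=H(x)$, and (I)–(III) fail there.

**Conditions which entail closed range.** Surjectivity of the derivative has been relaxed in several ways:

- local error bounds, also called metric subregularity [5];
- the rank condition of Blot [8];
- the asymptotic KKT regularity of Börgens, Kanzow, Mehlitz and Wachsmuth [9];
- the finite codimensionality condition of Liu, Lü, Zhang and Zhang [10].

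For a $C^1$ equality constraint taken alone, each of these entails closed range (see Proposition 7 for the first, and [9, Remark 4.5] for the third). Theorem 1 covers every strongly F-differentiable constraint with a local error bound, and hence those of [8], as well as constraints with non-closed range. The papers [9,10] also treat convex constraints without interior points, which we do not consider. A different extension of the rank condition, to infinite systems of scalar equations and inequalities, is studied in [11].

**Earlier work allowing non-closed range.** Tan [6] obtains asymptotic multipliers for linearized problems in Hilbert spaces. His passage from the nonlinear problem assumes Guignard's condition, which is the kind of tangency that Proposition 6 proves.

Asymptotic conditions without a constraint qualification are given in [9, Proposition 3.3]. They involve derivatives at nearby points, and require reflexivity and that weak limits of approximate solutions be solutions. Our assumption on balls in Theorem 3 is modelled on that requirement; Theorem 1 does not need it.

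If $H-e$ takes its values in the range of $DH(x)$ and is strongly F-differentiable for the quotient norm, one can simply renorm the range and apply the classical theorem. Avakov and Arutyunov [12] treat non-closed ranges within the theory of abnormal extrema. We do not claim to include these two approaches.

The following example separates our hypotheses from several of those above. Let $X=\mathbb R\times\ell^2$, $Y_3=\ell^2$, $A(t,\xi)=(\xi_n/n)_n$ and $b=(1/n)_n$, and let $e_k$ be the unit vectors of $\ell^2$. Put
$$\Phi(t,\xi)=\big(t,\ \xi-(t^2+\|\xi\|^2)e_1\big),\qquad\Psi(y)=y+\|y\|^2b,\qquad H=\Psi\circ A\circ\Phi .$$
Corollary 2 applies at $0$. The range of $A$ is dense and not closed, so there is no local error bound. Every non-zero value of $H$ lies outside that range, so the range cannot be renormed to accommodate $H$. Finally, for $0<a<1$ the points $z_k=(0,\ ae_1+\sqrt{a-a^2}\,e_k)$ satisfy $H(z_k)\to0$, while their weak limit $(0,ae_1)$ is not a zero of $H$.

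The one-sided forms of (2), with $R=I$ or $P=I$, are standard hypotheses in the regularization of ill-posed equations [13,14]. Under the two-sided form with $E=0$, one might try to reach the feasible set by solving $\dot z=R(z)^{-1}h$. Continuity of $R$ does not justify this, since Peano's theorem fails in every infinite-dimensional Banach space [15]. Propositions 5 and 6 avoid that difficulty.

For derivatives which are not weakly compact and have non-zero kernel, we have shown that being centred is sufficient for statement (ii) of Theorem 2, and that an $F_\sigma$ range is necessary. We have not determined the exact condition in that case.
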